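# Optimal amount of magnitude measurements for recovering signals in a detectable union of cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Han proved that a signal in a detectable union of $L$ pointed cones of rank at most $\Gamma$ can be recovered from $L-1+\Gamma$ adaptively chosen magnitude measurements. We show that the same measurements can serve for both detection and recovery. If $\Gamma>\binom L2$, then $\Gamma+\lceil L/2\rceil-1$ vectors *fixed in advance* suffice, the recovery takes $O(L\Gamma)$ operations, and this amount is exactly optimal in the worst case. If $2\Gamma\le\binom L2$, the optimal amount of fixed vectors is exactly $2\Gamma$. In between we determine it up to $O(\sqrt\Gamma)$. For adaptive vectors the optimal amount is $\Gamma$ when $L+\lfloor\log_2(L+1)\rfloor\le\Gamma$, so that detection costs no extra measurement, and it is $\Gamma+1$ when $L\ge\Gamma+2$.

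## I. Introduction

In real phase retrieval (PR) a signal $z\in\mathbb R^n$ is to be found, up to sign, from the data
$$b_i(z):=|\langle f_i,z\rangle|,\qquad i=1,\dots,m.$$
On the whole space this takes $2n-1$ fixed vectors [2]. Li and Han [1] considered signals in a finite union of cones (UoC) and gave a two-step scheme, which first locates the cone and then recovers the signal inside it. This paper asks how many measurements their problem really requires. We begin with the terminology.

### A. Notations and definitions

Let $U=\bigcup_{k=1}^LC_k$, where the $C_k\subseteq\mathbb R^n$ are nonzero finitely generated cones. Put
$$V_k:=\operatorname{span}C_k,\qquad \gamma_k:=\dim V_k,\qquad \Gamma:=\max_k\gamma_k,\qquad N:=\binom L2 .$$
We call $\gamma_k$ the rank of $C_k$. The Euclidean norm is $\|\cdot\|$, the standard basis is $\{e_i\}$, and $\operatorname{ri}$ denotes the relative interior.

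An *anchor* of a cone $C$ is a vector $a$ with $\langle a,z\rangle>0$ on $C\setminus\{0\}$. Having an anchor is the overlap property of [1]. We write $k\to l$ if $C_l$ has an anchor $g_{kl}$ orthogonal to $V_k$.

**Definition 1.1.** $U$ is *admissible* if every $C_k$ has an anchor and, for all $k\ne l$, we have $k\to l$ or $l\to k$.

The second requirement is the detectability criterion of [1, Theorem 2.1]. We keep one arc for each pair, so that the indices form a tournament.

A scheme is *fixed* if its vectors depend only on $U$. It is *adaptive* if $f_i$ may also depend on $b_1,\dots,b_{i-1}$. It *does PR on $U$* if signals in $U$ with equal data agree up to sign. For admissible $U$, the data then determine a nonzero signal and its cone uniquely.

### B. Goals, schemes and problems

The main theorem of Li and Han [1, Theorem 2.6] gives, for admissible $U$, a scheme with $L-1+\Gamma$ measurements and $O(Ln)+O(\Gamma\log\Gamma)$ operations. It is adaptive, since its last $\Gamma$ vectors depend on the detected cone. Its first $L-1$ measurements are discarded after the detection. Our goal is to let the two steps share their measurements.

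Let $m_{\rm fix}(L,\Gamma)$ be the least $m$ such that every admissible union of at most $L$ cones of rank at most $\Gamma$, in any dimension, has a fixed PR-scheme with at most $m$ measurements. Define $m_{\rm ad}(L,\Gamma)$ likewise for adaptive schemes.

**Problem 1.2.** What are $m_{\rm fix}$ and $m_{\rm ad}$? Can they be attained with fast recovery?

### C. Existing results and our contributions

*1) Cost of measurements.* Apart from [1], two general bounds are available.

First, $2\Gamma$ generic fixed vectors do PR on any UoC. This bound is due to Wang and Xu [3] and to Akçakaya and Tarokh [4] for sparse signals, and it extends by a standard dimension count. See [5], [6], [7] for related work on subspace arrangements and semialgebraic priors. Second, an elementary argument gives $\Gamma+1$ adaptive measurements, by a search through up to $L2^\Gamma$ candidates. We recall both arguments in Subsection V-A and claim neither as new.

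We prove
$$m_{\rm fix}=\begin{cases}\Gamma+\lceil L/2\rceil-1,&N<\Gamma,\\ 2\Gamma,&N\ge2\Gamma,\end{cases}
\qquad
m_{\rm ad}=\begin{cases}\Gamma,&L+\lfloor\log_2(L+1)\rfloor\le\Gamma,\\ \Gamma+1,&L\ge\Gamma+2.\end{cases}$$
Thus for $L\ge2$ and $N<\Gamma$ we use fewer measurements than [1], with no adaptivity at all. For example, let $L=10$ and $\Gamma=100$. Then [1] uses $109$ adaptive measurements and the generic bound is $200$ fixed ones. The optimal amounts are $104$ fixed and $100$ adaptive.

Two ranges are not settled exactly. For $\Gamma\le N<2\Gamma$ we locate $m_{\rm fix}$ within $\lceil L/2\rceil+1$. For $O(\log\Gamma)$ values of $L$ near $\Gamma$ we do not decide whether $m_{\rm ad}$ is $\Gamma$ or $\Gamma+1$.

*2) Computational complexity.* As in [1], we count real operations, precompute whatever depends only on $U$, and output the index $k$ with the coordinates of $z$ in a stored basis of $V_k$. For our fixed scheme this basis need not be orthonormal. When $N<\Gamma$ that scheme costs $O(L\Gamma)$ operations, which removes both the dependence on $n$ and the FFT term.

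*3) Sources of the methods.* Anchors and pairwise exclusion come from [1]. Polynomial interpolation is a familiar device in PR (cf. [8]), and we combine it with Reed–Solomon erasure decoding [9]. The adaptive scheme uses median orders of tournaments [10] and superincreasing weights [11]. Lemma 5.1 adapts the complement-property argument of [2]. Indexing coordinates by pairs in the lower bounds was suggested by the sink function of [12].

## II. Schemes with shared measurements for recovering signals in a union of cones

Subsection II-A gives an exclusion test that survives perturbation of the vectors. Subsection II-B comments on the hypothesis. The main results are in Subsection II-C.

### A. Detection

The vector $g_{kl}$ is useless for recovery in $C_k$, because it vanishes there. We therefore perturb it and compare its measurement with a threshold.

Let $U$ be admissible. Choose an anchor $a_k$ of each $C_k$, and normalize all $a_k$ and $g_{kl}$ to unit length. By compactness there is $c\in(0,1/2]$ with
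$$\langle a_k,z\rangle\ge2c\|z\|\ \text{ on }C_k,\qquad \langle g_{kl},z\rangle\ge2c\|z\|\ \text{ on }C_l. \tag{1}$$
Put $\varepsilon_0:=c^2/4$. Given $z\in U\setminus\{0\}$, we call $r$ a *$k$-reference* if $0\le r\le2\|z\|$ and, in case $z\in C_k$, also $r\ge c\|z\|$.

**Lemma 2.1.** Let $z\in U\setminus\{0\}$ and $b=|\langle f,z\rangle|$.

(i) If $f$ is within $\varepsilon_0$ of $a_k$ or of some $g_{jk}$, then $b$ is a $k$-reference.

(ii) Let $k\to l$, let $\|f-g_{kl}\|\le\varepsilon_0$, and let $r$ be a $k$-reference. If $b<cr/2$, then $z\notin C_l$. Otherwise $z\notin C_k$.

*Proof:* Part (i) follows from (1) and $\varepsilon_0\le c$. In (ii), $z\in C_l$ gives $b\ge c\|z\|\ge cr/2$. On the other hand, $z\in C_k$ gives $r>0$ and $b\le\varepsilon_0\|z\|\le cr/4$. ∎

### B. Remark on the admissible union of cones

**Remark 2.2.** In [1, Theorem 2.1] the pairwise condition is stated to be equivalent to detectability. The necessity proof there treats detectors consisting of one vector per pair. With several vectors the condition is not necessary: the inequality $|z_1|>|z_2|$ distinguishes $\operatorname{cone}(e_1,2e_1+e_2)$ from $\operatorname{cone}(e_2,e_1+2e_2)$ in $\mathbb R^2$, and neither arc is present. Admissibility is the hypothesis used in the proof of [1, Theorem 2.6]. Theorem 2.3 below does not need it.

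### C. Recovery

The first theorem turns linear measurements into magnitude measurements. Its extra cost depends only on how many of them are needed to control the size of the signal.

**Theorem 2.3.** Let $U$ be any UoC and $1\le d\le M$. Suppose that $\Phi\in\mathbb R^{M\times n}$ is injective on $U\cup(-U)$, and that its first $d$ rows have no common zero in $U\setminus\{0\}$. Then there are $m=M+d-1$ vectors $f_i$, spanning the row space of $\Phi$, with the following properties.

(i) For $z\in U$, the sequence $(\langle f_i,z\rangle)_{i\le m}$ can be computed up to one global sign from $b(z)$ in $O(dm)$ operations.

(ii) There is a constant $\kappa$ such that for all $z,z'\in U$,
$$\min\{\|z-z'\|,\|z+z'\|\}\le\kappa\,\|b(z)-b(z')\|_\infty. \tag{2}$$

*Proof:* See Section III. ∎

**Theorem 2.4.** Every admissible $U$ has a fixed PR-scheme with
$$m=\max\{\Gamma,N+1\}+\lceil L/2\rceil-1$$
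vectors satisfying (2). Detection and recovery together take $O(Lm)$ operations.

*Proof:* Put $M:=\max\{\Gamma,N+1\}$ and $d:=\lceil L/2\rceil\le M$. Whenever $k$ has an incoming arc $j\to k$, take $a_k:=g_{jk}$. At most one index has no incoming arc. Hence the span $B$ of all $a_k$ and $g_{kl}$ has dimension at most $N+1$.

If $k\to l$, then $a_k+\lambda g_{kl}$ is an anchor of both $C_k$ and $C_l$ for large $\lambda$. By pairing the indices we obtain $d$ vectors in $B$ among which every cone has an anchor. Extend a basis of their span to a basis of $B$, and append zero rows, to form $\Phi_0\in\mathbb R^{M\times n}$. Then:

(a) the first $d$ rows of $\Phi_0$ have no common zero in $U\setminus\{0\}$;

(b) $\Phi_0(x\pm y)\neq0$ for $k\ne l$ and $(x,y)\in(C_k\times C_l)\setminus\{(0,0)\}$.

To see (b), let $k\to l$ and $x\pm y\perp B$. Testing with $g_{kl}$ gives $y=0$, and testing with $a_k$ then gives $x=0$.

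By compactness, (a) and (b) hold for all matrices near $\Phi_0$. Since $M\ge\Gamma$, there are matrices $\Phi$ arbitrarily near $\Phi_0$ that are injective on every $V_k$. By (b), such a $\Phi$ is injective on $U\cup(-U)$. Take it so near that its row space contains vectors $a'_k,g'_{kl}$ within $\varepsilon_0$ of $a_k,g_{kl}$. Theorem 2.3 now gives the $m$ vectors and (2).

Zero data mean $z=0$. Otherwise compute $(s\langle f_i,z\rangle)_i$, with $s=\pm1$ unknown, by Theorem 2.3(i). Each $a_k'$ and $g'_{kl}$ is a stored combination of the $f_i$, so its inner product with $sz$ costs $O(m)$ operations. We compute a reference for every index and apply Lemma 2.1(ii) $L-1$ times. This finds the cone $C_k$ containing $z$, and $\langle a_k',z\rangle>0$ then reveals $s$.

Finally, some $\gamma_k$ of the $f_i$, selected in advance, restrict to a basis of $V_k^*$. Their signed measurements are the coordinates of $z$ in the dual basis. ∎

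With adaptivity, the detection can be absorbed completely.

**Theorem 2.5.** Every admissible $U$ has an adaptive PR-scheme with at most
$$\max\{\Gamma,\ L+\lfloor\log_2(L+1)\rfloor\}$$
measurements and $O(Ln+L^4)$ operations. No PR-scheme on $U$ uses fewer than $\Gamma$ measurements.

*Proof:* See Section IV. ∎

The next theorem is our answer to Problem 1.2.

**Theorem 2.6.** Let $L,\Gamma\ge1$.

(i) If $N<\Gamma$, then $m_{\rm fix}=\Gamma+\lceil L/2\rceil-1$.

(ii) If $\Gamma\le N<2\Gamma$, then $N-1\le m_{\rm fix}\le N+\lceil L/2\rceil$.

(iii) If $N\ge2\Gamma$, then $m_{\rm fix}=2\Gamma$.

(iv) If $L+\lfloor\log_2(L+1)\rfloor\le\Gamma$, then $m_{\rm ad}=\Gamma$. If $L\ge\Gamma+2$, then $m_{\rm ad}=\Gamma+1$.

In particular, $m_{\rm fix}=\min\{2\Gamma,\max\{\Gamma,N\}\}+O(\sqrt\Gamma)$ uniformly in $L$.

*Proof:* See Subsections V-A to V-D. ∎

For one cone with an anchor, [1, Theorem 2.5] uses as many vectors as the rank. Theorem 2.3 also settles the cones that have no anchor.

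**Proposition 2.7.** Let $C$ be a finitely generated cone of rank $\gamma$, and suppose that $\ell:=\dim(C\cap(-C))<\gamma$. The least number of fixed vectors doing PR on $C$ is $\gamma+\ell$.

*Proof:* See Subsection V-E. ∎

**Remark 2.8.** The constant in (2) depends on $U$ and on the design, and it may be large. The operation counts and the scheme of Theorem 2.5 concern exact data.

## III. Proof of Theorem 2.3: design of the measurement vectors, recovery formula and stability

### A. Design of the measurement vectors

Fix distinct nodes $t_1,\dots,t_m\in[-1,1]$. For a vector $y$, write $p_y(t):=\sum_jy_jt^{j-1}$. Vandermonde matrices are invertible, so there is $\sigma>0$ with
$$\max_{i\in S}|p_u(t_i)|\ge\sigma\|u\|\qquad(u\in\mathbb R^d,\ |S|=d). \tag{3}$$
Let $\varepsilon\in(0,\sigma/4]$ be a number depending only on $d$ and the nodes. It is specified in step P1 below.

Write $\Phi z=(u,v)\in\mathbb R^d\times\mathbb R^{M-d}$. By compactness, $\|z\|\le\kappa_0\|u\|$ on $U\cup(-U)$ for some $\kappa_0$. After multiplying the last $M-d$ rows of $\Phi$ by a small positive number, we may therefore assume that $\|v\|_1\le\varepsilon\|u\|$ there. Define
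$$f_i:=\Phi^T(1,t_i,\dots,t_i^{M-1})^T,\qquad i=1,\dots,m.$$
These vectors span the row space of $\Phi$, and $\langle f_i,z\rangle=p_{\Phi z}(t_i)$. Moreover,
$$|\langle f_i,z\rangle-p_u(t_i)|\le\varepsilon\|u\|\qquad(z\in U\cup(-U)). \tag{4}$$

### B. Recovery formula

By (3) and (4), $b(z)=0$ only for $z=0$. Let $z\ne0$. The three procedures below commute with positive scaling, so in analysing them we assume $\|u\|=1$.

**P1: Estimate $u$.** Let $\beta\in\mathbb R^{2d-1}$ with $\beta_j>0$. Let $Q$ be the polynomial of degree at most $2d-2$ with $Q(t_i)=\beta_i^2$ for $i\le 2d-1$. Define $R_j(\beta)\in\mathbb R^d$ by requiring that $p_{R_j(\beta)}$ be the Taylor polynomial of order $d-1$ of $\sqrt Q$ at $t_j$.

The map $R_j$ is continuous on $\{\beta_j>0\}$. It costs $O(d^2)$ operations, by Newton interpolation and the recursion for the square root of a power series. For $\beta^0:=(|p_u(t_i)|)_{i\le 2d-1}$ we have $Q=p_u^2$. Hence $R_j(\beta^0)=\pm u$ whenever $\beta_j^0>0$.

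Since $m\ge2d-1$, we may take $\beta:=(b_1,\dots,b_{2d-1})$. Let $j$ maximize $\beta_j$, and compute $\hat u:=R_j(\beta)$. By (3) and (4),
$$\|\beta-\beta^0\|_\infty\le\varepsilon,\qquad \beta_j\ge\sigma-\varepsilon,\qquad \beta^0_j\ge\sigma/2 .$$
So $\beta$ and $\beta^0$ lie in the compact set $\{x\in[0,\sqrt d+\sigma]^{2d-1}:x_j\ge\sigma/2\}$, on which $R_j$ is uniformly continuous. We fix $\varepsilon$ so small that, for every $j$, this forces $\|\hat u-su\|_1\le\sigma/4$ for some $s=\pm1$. Together with (4), we get
$$|p_{\hat u}(t_i)-s\langle f_i,z\rangle|\le\sigma/2\qquad(i\le m). \tag{5}$$

**P2: Restore all but $d-1$ signs.** Let $E$ index the $d-1$ smallest of the $b_i$, and put $P:=s\,p_{\Phi z}$. For $i\notin E$, applying (3) and (4) to $E\cup\{i\}$ gives $b_i\ge3\sigma/4$. By (5),
$$P(t_i)=b_i\operatorname{sgn}p_{\hat u}(t_i)\qquad(i\notin E).$$
This step costs $O(dm)$ operations.

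**P3: Fill in the remaining values.** Put $w_i:=\prod_{j\ne i}(t_i-t_j)^{-1}$. Lagrange interpolation shows that $\sum_iw_iF(t_i)=0$ for every polynomial $F$ of degree at most $m-2$. For $e\in E$, let $r_e(t):=\prod_{j\in E\setminus\{e\}}(t-t_j)$. Then $\deg(r_eP)\le(d-2)+(M-1)=m-2$, and so
$$P(t_e)=-\frac1{w_er_e(t_e)}\sum_{i\notin E}w_i\,r_e(t_i)P(t_i).$$
For $i\notin E$ we have $r_e(t_i)=(t_i-t_e)^{-1}\prod_{j\in E}(t_i-t_j)$. Hence all these sums cost $O(dm)$ operations.

We have now computed $P(t_i)=s\langle f_i,z\rangle$ for every $i$, which proves (i).

### C. Stability

Let $z,z'\in U$, let $u,u'$ be the first $d$ coordinates of $\Phi z,\Phi z'$, and put $\eta:=\|b(z)-b(z')\|_\infty$. Replacing $z'$ by $-z'$ if necessary, we may assume that $\|u+u'\|\ge\frac12(\|u\|+\|u'\|)$. For each $i$,
$$|\langle f_i,z+z'\rangle|\le\eta\qquad\text{or}\qquad|\langle f_i,z-z'\rangle|\le\eta .$$

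If the first inequality holds for $d$ indices, then (3) and (4) give
$$\eta\ge\sigma\|u+u'\|-\varepsilon(\|u\|+\|u'\|)\ge\frac\sigma4(\|u\|+\|u'\|)\ge\frac{\sigma}{4\kappa_0}\|z-z'\|.$$

Otherwise the second holds for at least $M$ indices. Inverting a Vandermonde matrix gives $\|\Phi(z-z')\|\le\kappa_1\eta$, with $\kappa_1$ depending only on $M$ and the nodes. The vector $z-z'$ lies in one of the cones $\pm C_k\pm C_l$. These are finitely generated, hence closed, and $\Phi$ vanishes on them only at $0$. By compactness, $\|z-z'\|\le\kappa_2\|\Phi(z-z')\|$ with a uniform $\kappa_2$. This proves (ii). ∎

## IV. Proof of Theorem 2.5: detection without extra measurements

We first prove the lower bound. Let $\gamma_k=\Gamma$, and take a nonzero $z\in\operatorname{ri}C_k$. If a scheme uses fewer than $\Gamma$ vectors on $z$, then some $w\in V_k\setminus\{0\}$ is orthogonal to all of them. For small $\tau>0$, the signal $z+\tau w\ne\pm z$ lies in $C_k$ and produces the same vectors and the same data.

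### A. Design of the measurement vectors

Put $q:=L-1+\lfloor\log_2(L+1)\rfloor$. For each $k$, choose an orthonormal basis $o_{k,1},\dots,o_{k,\gamma_k}$ of $V_k$ whose last element is the normalized projection of $a_k$. By (1),
$$\langle o_{k,\gamma_k},z\rangle\ge2c\|z\|\qquad(z\in C_k). \tag{6}$$

Let $D$ be the set of all $a_k$ and $g_{kl}$. Choose $\xi_1,\dots,\xi_q$ of norm at most $\varepsilon_0$ such that
$$\det\big(\langle h_j+\xi_j,o_{k,i}\rangle\big)_{i,j\le t}\ne0 \tag{7}$$
for all $k$, all $t\le\min\{q,\gamma_k\}$ and all $h_1,\dots,h_t\in D$. These determinants are finitely many nonzero polynomials in the $\xi_j$, so almost every choice works.

To *query* $h\in D$ at step $j$ means to measure with $f_j:=h+\xi_j$. Lemma 2.1 applies to every query.

### B. Algorithm for the detection

Any $\rho$ indices can be ordered as $k_1,\dots,k_\rho$ so that, for all $i<j$, the index $k_i$ has arcs to at least half of $k_{i+1},\dots,k_j$ (cf. [10]). Indeed, if this fails for some $i<j$, then moving $k_i$ just behind $k_j$ increases the number of forward arcs. At most $\rho^2$ such moves occur, and each is found in $O(\rho^2)$ operations.

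A *sweep* through this order runs as follows.

1. Query $a_{k_1}$ and make $k_1$ the leader.
2. Visit $l=k_2,\dots,k_\rho$ in turn. If the current leader $k$ satisfies $k\to l$, query $g_{kl}$, exclude $k$ or $l$ by Lemma 2.1(ii), and let the other one be the leader. Otherwise skip $l$.

By Lemma 2.1(i), the leader always has a reference. The list $k_2,\dots,k_\rho$ splits into intervals, each starting just after a leader and ending at the next leader or at $k_\rho$. By the choice of the order, at most half of each interval is skipped. Thus the number $\rho'$ of skipped indices satisfies $\rho'+1\le(\rho+1)/2$.

We start with all $L$ indices, and we reorder and sweep the skipped ones until none remain. This takes $\mu\le\lfloor\log_2(L+1)\rfloor$ sweeps. Their final leaders all have references, so $\mu-1$ further queries leave a single index $k$, with a reference $r$.

Every query except the first of each sweep excludes one index. The number of queries is therefore $q'=L-1+\mu\le q$. If $z=0$, then $r=0$ and we stop. If $z\neq0$, its index is never excluded, so $z\in C_k$ and $r\ge c\|z\|>0$.

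### C. Recovery formula

Write $\gamma:=\gamma_k$, $\zeta_i:=\langle o_{k,i},z\rangle$ and $t:=\min\{q',\gamma-1\}$. Let $J:=\{j\le t:b_j\ne0\}$ and $s_j:=\operatorname{sgn}\langle f_j,z\rangle$. The next measurement vector is
$$h:=\sum_{j\in J}\frac{2^j}{b_j}f_j+\frac c{2r}\,o_{k,\gamma}.$$
Then $\langle h,z\rangle=S+\theta$, where $S=\sum_{j\in J}2^js_j$ is an even integer and $\theta=c\zeta_\gamma/(2r)\in(0,1/2]$.

The observed magnitude is $|S|+\theta$ if $S\ge0$, and $|S|-\theta$ if $S<0$. Comparing it with the nearest even integer gives both $S$ and $\theta$. Each $2^j$ exceeds the sum of the smaller weights, so the signs $s_j$ are read from $S$, starting with the largest $j$. This takes $O(t+1)$ operations. We now know $\zeta_\gamma$ and the signed values $\langle f_j,z\rangle$ for $j\le t$.

For $t<i<\gamma$ we measure with $o_{k,\gamma}+c\,o_{k,i}$. By (6) this vector is nonnegative on $C_k$, so we obtain $\zeta_i$. Finally, by (7), the equations
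$$\sum_{i\le t}\langle f_j,o_{k,i}\rangle\zeta_i=\langle f_j,z\rangle-\sum_{i>t}\langle f_j,o_{k,i}\rangle\zeta_i,\qquad j\le t,$$
determine $\zeta_1,\dots,\zeta_t$.

The total number of measurements is $q'+\gamma-t=\max\{\gamma,q'+1\}$, as required. The orders cost $O(L^4)$ operations, forming the vectors costs $O(Ln)$, and the linear system costs $O(L\Gamma+L^3)$. ∎

## V. Appendix

### A. Proof of Theorem 2.6: the upper bounds

In view of Theorems 2.4 and 2.5, only the two general bounds of Subsection I-C remain.

The unit-norm pairs $(x,y)\in V_k\times V_l$ with $x\ne\pm y$ form a semialgebraic set of dimension at most $2\Gamma-1$. For each such pair, the vectors $f$ with $|\langle f,x\rangle|=|\langle f,y\rangle|$ lie in two hyperplanes. So the $2\Gamma$-tuples of vectors that fail to do PR lie in a semialgebraic set of dimension at most $2\Gamma-1+2\Gamma(n-1)<2\Gamma n$. Hence $m_{\rm fix}\le2\Gamma$.

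Next, $\Gamma$ generic vectors define a linear map that is injective on every $V_k$. Their magnitudes leave at most $L2^\Gamma$ candidates. One more vector, chosen outside the hyperplanes $(x\pm y)^\perp$ for all candidates $x\neq\pm y$, separates them. Hence $m_{\rm ad}\le\Gamma+1$.

### B. Proof of Theorem 2.6: the lower bound in (i)

**Lemma 5.1.** Let $f_1,\dots,f_m$ do PR on a cone $C$ of rank $\gamma$. If $s$ of them are orthogonal to a nonzero $x\in\operatorname{ri}C$, then $m\ge\gamma+s$.

*Proof:* Otherwise the remaining vectors are orthogonal to some nonzero $w\in\operatorname{span}C$. For small $\tau>0$, the signals $x\pm\tau w$ lie in $C$ and have equal data, but they do not agree up to sign. ∎

Let $\Gamma>N$, $d:=\lceil L/2\rceil$ and $n:=\Gamma+L-1\ge N+L$. Label $N+L$ of the coordinates by the pairs $(j,k)$ with $1\le j\le k\le L$, and say that such a coordinate *touches* $j$ and $k$. Each index is touched by exactly $L$ coordinates.

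Let $H_k$ be spanned by the $\Gamma-1$ coordinate vectors that do not touch $k$. Put
$$v_k:=\sum_{j\le k}e_{(j,k)},\qquad C_k:=\{tv_k+h:\ h\in H_k,\ \|h\|_\infty\le(L+1)t\}.$$
Each $C_k$ is finitely generated, has rank $\Gamma$, and has the anchor $e_{(k,k)}$. For $k<l$, the vector $e_{(k,l)}$ is an anchor of $C_l$ orthogonal to $V_k$. So the union is admissible.

Let $f_1,\dots,f_m$ do PR on it. Then $m\ge\Gamma\ge d$. Let the rows of $A$ be a basis of $\operatorname{span}\{f_1,\dots,f_{d-1}\}$. Choose a set $J$ of $\operatorname{rank}A$ columns whose determinant has the largest absolute value, with $J=\emptyset$ if the span is zero. By Cramer's rule, every column of $A$ is a combination of these columns with coefficients in $[-1,1]$.

The coordinates in $J$ touch at most $2(d-1)<L$ indices. Let $k$ be an untouched index. Since $Av_k$ is a sum of at most $L$ columns, there is $h$ supported on $J$ with $Ah=-Av_k$ and $\|h\|_\infty\le L$. Then $h\in H_k$, so $v_k+h$ is a nonzero point of $\operatorname{ri}C_k$ orthogonal to $f_1,\dots,f_{d-1}$. Lemma 5.1 gives $m\ge\Gamma+d-1$.

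### C. Proof of Theorem 2.6: the lower bounds in (ii) and (iii)

We show that $m_{\rm fix}(L,\gamma)\ge2\gamma$ whenever $2\le2\gamma\le N$. Part (iii) follows with $\gamma=\Gamma$. Part (ii) follows with $\gamma=\lfloor N/2\rfloor$, the case $N=1$ being trivial.

For $\gamma=1$, take the rays generated by $e_1$ and $e_2$. One measurement either vanishes on one of the rays or takes the value $1$ on both. So two measurements are needed.

Let $\gamma\ge2$. Choose a simple graph with at most $L$ vertices, exactly $2\gamma$ edges, and all degrees at most $\gamma$. For $\gamma=2$ a $4$-cycle will do. For $\gamma\ge3$ take any $2\gamma$ edges on $\min\{L,\gamma+1\}$ vertices. Index the coordinates of $\mathbb R^{2\gamma}$ by the edges. To each vertex $k$ we attach vectors $v_{k,1},\dots,v_{k,\gamma}$. Let $V_k$ be their span, and let $H_k$ be the span of the first $\gamma-1$.

At first we require every $v_{k,i}$ to vanish on the edges at $k$. For an edge $\alpha=\{k,l\}$, the $2\gamma-1$ vectors
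$$v_{k,1},\dots,v_{k,\gamma},\ v_{l,1},\dots,v_{l,\gamma-1}$$
then lie in $e_\alpha^\perp$. They can be chosen to be its standard basis: assign to $k$ the other edges at $l$, assign to $l$ the other edges at $k$, and fill the free places with the remaining edges. The degree bound makes this possible. Hence, for a generic choice subject to our requirement, $V_k+H_l=V_l+H_k=e_\alpha^\perp$ for all edges at once.

Now drop the requirement and perturb all the vectors slightly, so that:

- $V_k\oplus V_l=\mathbb R^{2\gamma}$ for all $k\ne l$;
- for each edge $\alpha=\{k,l\}$, the hyperplanes $V_k+H_l$ and $V_l+H_k$ have unit normals at distance less than $(2\gamma)^{-1/2}$ from $e_\alpha$.

Every unit vector $w$ has a coordinate with $|w_\alpha|\ge(2\gamma)^{-1/2}$, and so it lies in neither hyperplane of that edge $\alpha=\{k,l\}$. Thus
$$w=x-y,\qquad x\in V_k\setminus H_k,\quad y\in V_l\setminus H_l. \tag{8}$$

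For $R>0$, put $C_k^R:=\{\sum_i\theta_iv_{k,i}:|\theta_i|\le R\theta_\gamma\text{ for }i<\gamma\}$. Consider the set of $w$ having a decomposition (8) with $x\in\pm\operatorname{ri}C_k^R$ and $y\in\pm\operatorname{ri}C_l^R$ for some $k\ne l$. These sets are open, increase with $R$, and cover the unit sphere. By compactness, one of them covers it. Fix that $R$.

The union of the $C_k^R$ is admissible, because the coordinate $\theta_\gamma$ on $V_l$, extended by zero on $V_k$, provides $g_{kl}$. Given fewer than $2\gamma$ measurement vectors, take a unit vector $w$ orthogonal to all of them. Then (8) yields nonzero signals in $C_k^R$ and $C_l^R$ with equal data. They do not agree up to sign, since $V_k\cap V_l=\{0\}$.

### D. Proof of Theorem 2.6: the lower bound in (iv)

By Theorem 2.5, it remains to find an admissible union of at most $\Gamma+2$ cones on which $\Gamma$ adaptive measurements fail. For $\Gamma=1$ the two rays above suffice. Let $\Gamma\ge2$ and $n:=\Gamma+1$.

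*The cones.* The hyperplane $V_0:=\{x:x_1+\dots+x_\Gamma=\Gamma x_n\}$ contains $(1,\dots,1)$ and no coordinate axis. Let $C_0\subset V_0$ be a cone of rank $\Gamma$ generated by finitely many strictly positive vectors. For $0<\delta<1/\Gamma$ and $k=1,\dots,n$, put
$$C_k^\delta:=\Big\{x:\ x_k=0,\ \ x_j\ge\delta\sum_ix_i\ \text{ for }j\ne k\Big\}.$$
These cones have rank $\Gamma$, and their nonzero points satisfy $x_j>0$ for $j\ne k$. So $e_k$ is orthogonal to $C_k^\delta$ and is an anchor of every other cone. The union $U_\delta$ of the $\Gamma+2$ cones is therefore admissible.

Suppose that, for some sequence $\delta_\nu\to0$, each $U_{\delta_\nu}$ has an adaptive PR-scheme with $\Gamma$ measurements. We derive a contradiction.

*Good affine subspaces.* Call an affine subspace $P$ *regular* if none of its points has more than $\dim P$ zero coordinates. Call it *good* if it is regular or equals $V_0$. Let $Z(P)$ be the set of points of $P$ with at least $\dim P$ zero coordinates. Any hyperplane of $P$ that avoids $Z(P)$ is regular.

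If $P$ is good, then $Z(P)$ is finite. Indeed, $Z(V_0)=\{0\}$. If $P$ is regular, two distinct points of $P$ cannot share $\dim P$ zero coordinates, because a further coordinate would vanish somewhere on the line through them.

*Construction of the signals.* For $j=0,\dots,\Gamma$ we find, along a subsequence, points $z_\nu\in\operatorname{ri}C_0$ and subspaces $W_\nu,K_\nu$ with $W_\nu\subseteq K_\nu\cap V_0$ such that:

(a) $\dim W_\nu=\Gamma-j$ and $\dim K_\nu=\Gamma-j+1$;

(b) $K_\nu$ is orthogonal to the first $j$ vectors that scheme $\nu$ uses on $z_\nu$;

(c) $(z_\nu,W_\nu,K_\nu)\to(z,W,K)$, where $z\in\operatorname{ri}C_0$ and both $z+W$ and $z+K$ are good.

For $j=0$, take a constant $z_\nu$, $W_\nu=V_0$ and $K_\nu=\mathbb R^n$.

Let $j<\Gamma$. Choose a hyperplane $K'_\nu$ of $K_\nu$ orthogonal to the next vector of scheme $\nu$. Then choose a hyperplane $W'_\nu$ of $W_\nu$ contained in $K'_\nu$. Along a subsequence these converge to subspaces $K'$ and $W'$. Pick a small $w\in W$ such that:

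- $z+w\in\operatorname{ri}C_0$;
- $z+w+W'$ avoids $Z(z+W)$;
- if $W\not\subseteq K'$, then $z+w+K'$ avoids $Z(z+K)$.

The last two conditions exclude only finitely many affine hyperplanes of $W$, so such a $w$ exists. If $W\subseteq K'$, then $K'=W$ and $z+w+K'=z+W$. In either case, both $z+w+W'$ and $z+w+K'$ are good.

Let $z_\nu'$ be $z_\nu$ plus the orthogonal projection of $w$ onto $W_\nu$. Then $z'_\nu\to z+w$, and $z_\nu'\in\operatorname{ri}C_0$ for large $\nu$. Since $z_\nu'-z_\nu\in K_\nu$, scheme $\nu$ observes the same first $j$ magnitudes on both signals, and hence uses the same first $j+1$ vectors. Thus $(z'_\nu,W'_\nu,K'_\nu)$ satisfies (a)–(c) for $j+1$.

*The contradiction.* For $j=\Gamma$, the set $z+K$ is a good line. It is regular, because $\dim V_0\ge2$. It passes through the strictly positive point $z$, so it leaves the nonnegative orthant at some point $y$. By regularity, exactly one coordinate $y_k$ is zero.

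Since $z_k>0$, the line is transversal to $\{x_k=0\}$. For large $\nu$, the line $z_\nu+K_\nu$ therefore meets this hyperplane at a point $y_\nu$, and $y_\nu\to y$. As $\delta_\nu\to0$, we have $y_\nu\in C_k^{\delta_\nu}$ for large $\nu$. By (b), scheme $\nu$ gives the same data on $y_\nu$ and $z_\nu$, although $y_\nu\ne\pm z_\nu$. This completes the proof of Theorem 2.6. ∎

### E. Proof of Proposition 2.7

Put $V:=\operatorname{span}C$ and $\Lambda:=C\cap(-C)$. Then $C=\Lambda+(C\cap\Lambda^\perp)$, and the pointed cone $C\cap\Lambda^\perp$ has an anchor $a\in V\cap\Lambda^\perp$. Let the rows of $\Phi$ be a basis of $V$ that begins with a basis of $\Lambda$ followed by $a$. Theorem 2.3 applies with $M=\gamma$ and $d=\ell+1$, and it gives $\gamma+\ell$ vectors.

Conversely, let $f_1,\dots,f_m$ do PR on $C$. They have no common zero in $\Lambda\setminus\{0\}$, so $\ell$ of them restrict to a basis of $\Lambda^*$. By adding a suitable element of $\Lambda$ to a point of $\operatorname{ri}C$, we obtain $x\in\operatorname{ri}C$ orthogonal to these $\ell$ vectors. Since $C\ne V$, we have $x\neq0$. Lemma 5.1 gives $m\ge\gamma+\ell$. ∎
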